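# Edit Distance of Dynamic Strings in Parallel Constant Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The edit distance of two strings is the least number of character insertions, deletions and substitutions that turn one into the other. No PRAM with polynomially many processors computes it in constant time. We show that it can be *maintained* in constant time, with almost the work of the best sequential algorithm.

Two initially empty strings of length at most $n$ over the alphabet $[1,n]$ change by single-character edits. For any $\epsilon>0$, a deterministic algorithm on a common CRCW PRAM with polynomial memory maintains their exact unit-cost edit distance $k$ and an optimal alignment. Each update takes worst-case constant time and $O((k+1)n^\epsilon)$ work, and no bound on $k$ has to be known in advance. Under the Strong Exponential Time Hypothesis, the exponent of $k$ cannot be lowered. The algorithm uses Albert's constant-time data structure for longest common extensions as a subroutine.

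The result also holds for the distance without substitutions, which determines the longest common subsequence. With $O(n^{1+\epsilon})$ work per update, the same tools support distance queries between arbitrary substrings and approximate pattern matching in constant time.

## 1 Introduction

The edit distance $\mathrm{ed}(X,Y)$ is the standard measure of similarity between two strings. Matching strings under this distance was also the original purpose of longest common extension (LCE) queries [12].

**Background on Edit Distance.** The textbook algorithm takes quadratic time, and a polynomial improvement would refute the Strong Exponential Time Hypothesis (SETH) [3, 4]. For strings at distance $k$, the method of Landau and Vishkin [12] takes $O(n+k^2)$ time. It consists of $k+1$ consecutive rounds of LCE queries.

In the dynamic problem, both strings change one character at a time. Charalampopoulos, Kociumaka and Mozes [6] process an update in $O(n\log^2 n)$ time. Gorbachev and Kociumaka [10] reduce this to $O(k\log^2 n)$, which is conditionally optimal up to subpolynomial factors. Both algorithms are sequential.

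**Parallel Constant-Time Algorithms.** We ask that every update finishes in a constant number of steps of a common CRCW PRAM, and we minimize the number of processors. Albert [1] recently showed that $O(n^\epsilon)$ processors suffice for dynamic LCE queries. In particular, they suffice to maintain whether $\mathrm{ed}(X,Y)=0$. That paper asks for further applications, and for a constant-time LCE algorithm whose work is matched by a lower bound.

Running the Landau–Vishkin method on top of [1] takes $\Theta(k+1)$ time per update. No algorithm that starts from the bare strings reaches constant time either. For a binary string $X$, the value $\mathrm{ed}(X,0^{|X|})$ is the number of ones in $X$, and polynomially many processors cannot count in constant time [8, 16]. One can maintain the distances between all pairs of substrings, but this is a table of $\Theta(n^4)$ values. We know of no earlier constant-time algorithm whose work comes near the sequential bounds.

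**Our Contributions.** We show that constant time costs only a factor $n^\epsilon$ in work.

**Theorem 1.** *For any $\epsilon>0$, a deterministic algorithm on a common CRCW PRAM maintains two strings $X,Y$ of length at most $n$ over the alphabet $[1,n]$ as follows.*

- *Its memory is polynomial in $n$.*
- *It is initialized for empty strings in constant time on $O(n\log^2 n\log^* n)$ processors.*
- *It processes the insertion, deletion or substitution of a character anywhere in $X$ or $Y$ in worst-case constant time on $O((k+1)n^\epsilon)$ processors, where $k=\mathrm{ed}(X,Y)$ before the update.*
- *After every update, its memory holds $\mathrm{ed}(X,Y)$ and an array with the edits of an optimal alignment.*

*The same holds for the distance that allows only insertions and deletions.*

Under SETH, the linear dependence on $k$ is optimal even for algorithms that take arbitrary parallel time (Proposition 10).

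The proof has two main parts. The first is a locality lemma (Lemma 8): an almost optimal alignment can always be improved inside one of few compressible regions, and these regions can be chosen from outdated alignments. The second is a constant-time data structure for such a region (Lemma 5). It rests on a constant-time $(\min,+)$-product of implicitly stored distance matrices with almost linear work (Lemma 13).

**Related Work.** Dynamic constant-time algorithms go back to the class DynFO [13]. Their work has been studied for regular and context-free languages [14, 15]. Spreading a long computation over later updates is known as muddling [7], and Albert [1] uses it for LCE queries. Static edit distance can be computed in polylogarithmic parallel time with nearly quadratic work [2].

We take several ideas from sequential algorithms. Near-linear multiplication of implicit distance matrices is due to Tiskin [17]; see [9, 10] for the Monge matrices with bounded differences that we use. Storing such matrices for pairs of blocks comes from [6]. Cassis, Kociumaka and Wellnitz [5] showed that two cheap disjoint alignments force a string to be compressible, and cut the resulting region into slabs. Gorbachev and Kociumaka [10] share the matrices of these slabs by copy-and-paste operations, and use a nearly optimal alignment as a guide. Their recursion has logarithmic depth. Lemma 8 replaces it by two rounds of independent local repairs.

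Koo [11] multiplies unit-Monge matrices in a constant number of rounds of massively parallel computation. Like our Lemma 13, his algorithm splits the middle index into many parts. It relies on sorting and exact prefix sums, which are unavailable in constant PRAM time.

**Structure.** Section 2 explains the algorithm informally, and Section 3 fixes notation and states two auxiliary results. Sections 4 to 6 prove Theorem 1 from them. Section 7 gives applications and the lower bound. The appendices prove the auxiliary result that is new.

## 2 Informal Description of the Algorithm

**Alignments in a Static Setting.** An alignment is a path through a grid. If it is not optimal, some part of it can be replaced by a cheaper detour. Suppose that this part has cost $e$. The part and its detour align the same piece of $X$ with the same piece of $Y$ in two different ways. Hence that piece of $X$ nearly matches a shifted copy of itself, and it consists of $O(e)$ single characters and periodic stretches.

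We call the band of width $O(e)$ along such a piece a *zone*. A zone may be very long, but it can be preprocessed in $O(e)$ steps with about $e$ processors.

**Alignments in a Dynamic Setting.** An update turns an optimal alignment into one that is too expensive by at most two. Two detours therefore repair it. We know neither their positions nor their costs. So for each power of two $\tau$, we place a zone of size $\Theta(\tau)$ around every $\Theta(\tau)$-th edit. The sizes add up to $O(k)$ for each $\tau$, so we can afford to ask every zone for a detour.

**Alignments in Parallel Constant Time.** Once built, a zone supports updates and shortest-path queries in constant time. Building it takes $\Theta(\tau)$ steps, which we spread over $\tau$ updates. As a result, each $\tau$ uses an alignment of a different age, and these alignments may follow very different routes.

We compare all of them at once. The alignment for $\tau$ is too expensive by only $O(\tau)$, and these errors form a geometric series. The upper and lower envelopes of all alignments up to $\tau$ are therefore still nearly optimal. From this we deduce that some $\tau$ is both large enough for its zones to cover the detour and small enough for one of them to lie in the right place.

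## 3 Preliminaries

### 3.1 Model of Computation

We use a common CRCW PRAM, so processors that write to the same cell in the same step must agree on the value. Words have $O(\log n)$ bits, and arithmetic includes multiplication and division. The number of processors for an update is fixed before the update starts. Our own data structures never read a cell before writing it, so their memory can be reused without clearing it.

Let $n\ge2$, fix an integer $H$, and put $b=\lceil n^{1/H}\rceil$. We write $\hat O(f)$ for $O(f\cdot b^c)$, where $c$ is an absolute constant. Running times and constant factors may depend on $H$, but $c$ does not. Choosing $H\ge c/\epsilon$ turns $\hat O(f)$ into $O(fn^\epsilon)$. Note that $\log n=O(b)$.

The phrase *with work $\hat O(f)$* always means in constant time on $\hat O(f)$ processors. A $b$-ary search in a monotone sequence of polynomial length has work $\hat O(1)$. A $b$-ary tournament finds the minimum of $m\le n^{O(1)}$ numbers with work $\hat O(m)$.

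### 3.2 Definitions

**Strings.** We write $X(i,j]$ for $X[i+1]\cdots X[j]$. An *$r$-factor* of $X$ is an interval of positions of one of two kinds. Either it is a single position, or there is an *offset* $\pi\in[1,r]$ such that $i>\pi$ and $X[i]=X[i-\pi]$ for all its positions $i$. Every nonempty subinterval of an $r$-factor is an $r$-factor.

**Alignments.** The *alignment graph* has a vertex $(x,y)$ for each *column* $x\in[0,|X|]$ and *row* $y\in[0,|Y|]$. The horizontal edge $(x-1,y)\to(x,y)$ and the vertical edge $(x,y-1)\to(x,y)$ cost 1. The diagonal edge $(x-1,y-1)\to(x,y)$ costs 0 if $X[x]=Y[y]$, in which case it *matches* these characters. Otherwise it costs 1. For the distance without substitutions, the diagonal edges of cost 1 are removed. Everything below applies to both variants.

Edges of cost 1 are called *edits*. A path is stored as its endpoints and the sorted array of its edits, so its vertices can be located by searching. An *alignment* is a path from $(0,0)$ to $(|X|,|Y|)$. The least cost of an alignment is $\mathrm{ed}(X,Y)$, and the *excess* of an alignment is its cost minus $\mathrm{ed}(X,Y)$.

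For a vertex $v=(x(v),y(v))$, put
$$\delta(v)=x(v)-y(v),\qquad t(v)=x(v)+y(v).$$
We write $v\le v'$ if this holds in both coordinates. In that case $d(v,v')$ is the least cost of a path from $v$ to $v'$. Along a path, $\delta$ changes by at most the cost. If an alignment has excess $E$, then its subpath from $v$ to $v'$ costs at most $d(v,v')+E$.

**Envelopes.** When edges are drawn straight, a path becomes a piecewise linear function $t\mapsto\delta$. The *upper* and *lower envelope* of paths with the same endpoints are their pointwise maximum and minimum.

**Lemma 2.** *The two envelopes of two paths are paths with the same total cost as the original two. In particular, the excess of an envelope of several alignments is at most the sum of their excesses.*

*Proof.* Distinct edges meet only in vertices. So the envelopes switch between the two paths only at vertices, and together they use the same multiset of edges. The second claim follows by induction, because excesses are nonnegative. ∎

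**Patching.** An alignment is *patched* after an update as follows. If a character is inserted at index $i$ of $X$, we add a horizontal edge at the last vertex in column $i-1$ and shift the rest of the path by $(1,0)$. If $X[i]$ is deleted, we take the edge that enters column $i$. We contract it if it is horizontal, make it vertical if it is diagonal, and shift the rest by $(-1,0)$. Updates to $Y$ are symmetric. Patching an alignment of cost $k$ has work $\hat O(k+1)$.

**Lemma 3.** *Let $R$ arise from an alignment $\bar R$ by patching it through $u$ insertions and deletions. Then the excess of $R$ is at most that of $\bar R$ plus $2u$. Moreover, every subpath of $R$ has a* preimage*, which is a subpath of $\bar R$ such that*

1. *corresponding endpoints are at $\ell_1$-distance at most $u$,*
2. *the two costs differ by at most $u$, and*
3. *the two spanned substrings of the first string differ by at most $u$ insertions and deletions.*

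*Proof.* By induction, it suffices to consider $u=1$. The cost of the alignment and the edit distance each change by at most one. The preimage is obtained by undoing the shift. It differs from the subpath only in the one modified edge and the character that this edge consumes. ∎

**Dynamic Edit Distance Problem.** A substitution is a deletion followed by an insertion, so we solve the following problem.

- *Problem:* DynamicEditDistance
- *Initialization:* Empty strings $X,Y$, alphabet $[1,n]$, maximum length $n$
- *Updates:* Insert or delete a character at a given index of $X$ or $Y$.
- *Query:* Return $\mathrm{ed}(X,Y)$ and an optimal alignment.

### 3.3 Auxiliary Problems

**Longest Common Extensions.** This is the only data structure that we import.

**Lemma 4** (Albert [1, Theorem 1 and Lemma 3]). *For any $\epsilon>0$, a common CRCW PRAM can maintain an initially empty string $S$ of length at most $n$ over $[1,n]$ under insertions and deletions of characters. It answers queries for a character $S[i]$, for the length $\mathrm{Lcp}(i,j)$ of the longest common prefix of the suffixes starting at $i$ and $j$, and for the length $\mathrm{Lcs}(i,j)$ of the longest common suffix of the prefixes ending at $i$ and $j$. Updates and queries take constant time on $O(n^\epsilon)$ processors. The initialization takes constant time on $O(n\log n\log^*n)$ processors.*

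We apply it with exponent $1/H$, so each operation has work $\hat O(1)$. Queries do not change the structure and can run concurrently.

**Local Alignments.** The second problem asks for shortest paths close to a given compressible path.

- *Problem:* LocalAlignment
- *Initialization:*
  - an integer $1\le r=O(n)$,
  - strings $X_0,Y_0$ whose characters can be read with work $\hat O(1)$ during the initialization,
  - a path of cost at most $r$ from a vertex $a$ to a vertex $a'$, called the *core*, and
  - a partition of $(x(a),x(a')]$ into at most $r$ many $r$-factors of $X_0$, with their offsets.
- *Updates:* At most $r$ insertions and deletions, anywhere in either string.
- *Query:* $\mathrm{Align}(p,q)$ returns a cheapest path from $p$ to $q$ in the current graph, provided that
$$p\le q,\quad x(a)-r\le x(p),\quad x(q)\le x(a')+r,\quad |\delta(p)-\delta(a)|\le3r,\quad d(p,q)\le r. \tag{1}$$

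In (1), the vertices $a$ and $a'$ keep their original coordinates.

**Lemma 5.** *LocalAlignment can be initialized in $O(r)$ time on $\hat O(r)$ processors. Updates and queries have work $\hat O(r)$. The memory is polynomial in $n$.*

The proof is in Appendices A to C.

## 4 Data Structure

A *scale* is a power of two $\tau\le2^{\lceil\log n\rceil}$. The algorithm stores the following.

| Object | Content |
|---|---|
| $P$ | an alignment of the current strings, optimal between updates |
| log | the last $O(n)$ updates, in a circular array |
| $\mathcal S_1$ | instances of Lemma 4 for the current $X$ and $Y$ |
| $\mathcal S_\tau$ for $\tau\ge2$ | further instances, which may lag behind |
| generations | at most two collections of zones per scale |

**Generations.** A *generation* of scale $\tau$ is built from a *snapshot*. This is a copy $\bar R$ of $P$ at some moment, when the strings were $X_0$ and $Y_0$. For $\tau\ge2$, an edit of $\bar R$ is *sampled* if its rank in the array is divisible by $8\tau$. For $\tau=1$, every edit is sampled. The generation has one zone for each sampled edit.

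**Zones.** Put $\rho=256\tau$ and $r=2\rho$. Let $z$ be the first vertex of a sampled edit. Let $x^-\le x(z)$ be minimal and $x^+\ge x(z)$ maximal such that $(x^-,x(z)]$ and $(x(z),x^+]$ can each be partitioned into at most $\rho$ many $\rho$-factors of $X_0$.

Consider the vertices of $\bar R$ that lie in the columns $[x^-,x^+]$ and are separated from $z$ by at most $\rho$ edits. They form a path of cost at most $r$, whose column range splits into at most $r$ factors. The *zone* of $z$ is an instance of LocalAlignment with this core and parameter $r$.

**Lemma 6.** *Given $\bar R$ and instances of Lemma 4 for $X_0$ and $Y_0$, a zone of scale $\tau$ can be built in $O(\tau)$ time on $\hat O(\tau)$ processors.*

*Proof.* Subintervals of factors are factors, so $x^+$ is reached by greedily taking a longest $\rho$-factor up to $\rho$ times. The longest one starting at position $i$ has length $\max(1,\max_\pi \mathrm{Lcp}(i,i-\pi))$, where $1\le\pi\le\min(\rho,i-1)$. This is computed with work $\hat O(\rho)$. We find $x^-$ in the same way with Lcs queries. We then locate the core by searching in $\bar R$, restrict the factors to its columns, and apply Lemma 5. ∎

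Section 6 maintains the following property.

**Invariant.** Every scale $\tau\ge2$ has an *active* generation. Its snapshot was an optimal alignment at most $4\tau$ updates ago, and its zones have received all updates since then.

## 5 Queries and Repairs

A query returns $P$ and its number of edits. The real task is to make $P$ optimal again after it has been patched.

**The Repair Step.** First, the algorithm builds a generation of scale 1 from the current $P$, which is the active generation of that scale. This takes constant time by Lemma 6. Then every zone of every active generation does the following, using its own $z,a,a',\rho$ and $r$.

1. Let $z'$ be the last vertex of $P$ with $t(z')\le t(z)$.
2. Consider the vertices of $P$ that lie in the columns $[x(a)-r,x(a')+r]$ and are separated from $z'$ by at most $\rho$ edits. If there are none, stop. Otherwise they form a subpath $P[p,q]$ of cost at most $r$.
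3. If $|\delta(p)-\delta(a)|\le3r$, then (1) holds, and the zone calls $\mathrm{Align}(p,q)$. It *succeeds* if the result is cheaper than $P[p,q]$.

If some zones succeed, the algorithm selects the first one and splices its result into $P$.

**Correctness.** We first show that disjoint paths yield few factors. This is a variant of the self-edit distance argument of [5] that tolerates updates.

**Lemma 7.** *Let $L\le U$ be paths from $v$ to $v'$ that share no edge and have total cost at most $E$. Let $Z$ arise from $X(x(v),x(v')]$ by at most $u$ insertions and deletions, and put $D=E+u$. Then $Z$ can be partitioned into at most $3D+1$ many $D$-factors.*

*Proof.* A *self-matching* of a string is a strictly increasing partial map $\phi$ on its positions such that $\phi(i)<i$ and positions $i$ and $\phi(i)$ carry the same character. Its *defect* is the number of positions where it is undefined.

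On $X(x(v),x(v')]$, set $\phi(i)=i'$ if $U$ matches $X[i]$ to some $Y[y]$ and $L$ matches $X[i']$ to the same $Y[y]$. This map is strictly increasing and has defect at most $E$. We have $i'\ne i$ because no edge is shared. If $i'>i$, then at $t=i+y$ the path $U$ would be in row $y$ while $L$ had not yet reached that row. This contradicts $L\le U$. So $\phi$ is a self-matching.

Inserting a character adds one undefined position. Deleting a character makes at most one other position undefined. Hence $Z$ has a self-matching $\phi$ with defect $D'\le D$, and exactly $D'$ positions lie outside its image.

The offset $i-\phi(i)$ equals the number of undefined positions before $i$ minus the number of non-image positions before $\phi(i)$. It therefore lies in $[1,D']$. For consecutive defined positions $i$ and $i+1$, the offset changes only if a non-image position lies between $\phi(i)$ and $\phi(i+1)$. This happens at most $D'$ times. So $Z$ splits into $D'$ single positions and at most $2D'+1$ intervals of constant offset. ∎

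**Lemma 8.** *If the invariant holds and $P$ has excess 1 or 2, then some zone succeeds.*

*Proof.* Let $Q$ be an optimal alignment. Let $R_\tau$ be the snapshot of the active generation of scale $\tau$, patched to the current strings. In particular, $R_1=P$. Each $R_\tau$ has excess at most $8\tau$, by Lemma 3 for $\tau\ge2$ and by assumption for $\tau=1$.

Let $U_\tau$ and $L_\tau$ be the upper and lower envelope of $Q,R_1,R_2,R_4,\dots,R_\tau$. By Lemma 2, both have excess at most
$$8(1+2+4+\dots+\tau)<16\tau. \tag{2}$$

*Choosing a scale.* Since $P$ costs more than $Q$, there is a maximal open interval $I_1$ of $t$-values on which $P\ne Q$ and on which $P$ costs more than $Q$. Let $I_\tau$ be the maximal open interval that contains $I_1$ and on which $L_\tau<U_\tau$. These intervals are nested.

At both ends of $I_\tau$, the two envelopes meet in a vertex. All of $Q,R_1,\dots,R_\tau$ lie between the envelopes and thus pass through these two vertices. Let $e_\tau$ be the distance between them. It equals the cost of $Q$ on $I_\tau$, so it is nondecreasing in $\tau$.

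Fix the smallest scale $\tau$ with $e_\tau\le24\tau$. It exists because $e_\tau\le2n$ for all scales. Let $v$ and $v'$ be the two vertices at the ends of $I_\tau$. By (2), each of $P$, $L_\tau$ and $U_\tau$ costs at most $40\tau$ between them, and $R_\tau$ costs at most $32\tau$. Let $W$ be the preimage of $R_\tau[v,v']$ in the snapshot, and let $\bar v,\bar v'$ be its endpoints. It costs at most $36\tau\le\rho$.

*The path $W$ contains a sampled edit.* If $\tau=1$, then $W=P[v,v']$ costs more than $Q[v,v']$, so it contains an edit, and every edit is sampled. If $\tau\ge2$, minimality gives $e_\tau\ge e_{\tau/2}>12\tau$. Hence $W$ costs more than $12\tau-4\tau=8\tau$, and one of its edits has a rank divisible by $8\tau$. We consider the zone of such an edit, whose first vertex $z$ lies on $W$.

*The core contains $W$.* The paths $L_\tau[v,v']$ and $U_\tau[v,v']$ share no edge. We apply Lemma 7 with $E=80\tau$, $u=4\tau$ and $Z=X_0(x(\bar v),x(\bar v')]$. It partitions $Z$ into at most $253\tau\le\rho$ many $\rho$-factors. Cutting this partition at $x(z)$ shows that $x^-\le x(\bar v)$ and $x(\bar v')\le x^+$. Since $W$ also costs at most $\rho$, it is a subpath of the core.

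*The zone succeeds.* The vertices $v,v'$ are within $\ell_1$-distance $4\tau$ of $\bar v,\bar v'$. So $P[v,v']$ lies in the columns $[x(a)-r,x(a')+r]$.

For the same reason, $t(z)\in[t(v)-4\tau,\,t(v')+4\tau]$. Hence $z'$ is at most $4\tau+1$ edges away from $P[v,v']$. Every vertex of $P[v,v']$ is therefore separated from $z'$ by at most $44\tau+1\le\rho$ edits. It follows that $P[p,q]$ contains $P[v,v']$.

Finally,
$$|\delta(p)-\delta(a)|\le|\delta(p)-\delta(v)|+|\delta(v)-\delta(\bar v)|+|\delta(\bar v)-\delta(a)|\le r+4\tau+r\le3r.$$
So the zone calls $\mathrm{Align}(p,q)$. The path $P[p,q]$ covers $I_1$ and is therefore not a cheapest path. ∎

## 6 Updates

**Delayed Processing.** Fix a scale $\tau\ge2$. After every update whose number $T$ is divisible by $2\tau$, the algorithm takes a snapshot and starts a generation. The generation passes through three phases.

1. During updates $T+1,\dots,T+\tau$, the instances $\mathcal S_\tau$ are frozen and all zones are built in parallel. By Lemma 6, a constant number of steps per update suffices.
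2. During updates $T+\tau+1,\dots,T+2\tau$, the algorithm replays two logged updates at a time on $\mathcal S_\tau$ and on all zones. Both are current after update $T+2\tau$, when the next generation starts.
3. During updates $T+2\tau+1,\dots,T+4\tau$, the generation is active and its zones receive each update immediately. Afterwards it is discarded.

The generation for $T=0$ has an empty snapshot and no zones, so it can be active from the start. This schedule establishes the invariant. Each zone receives at most $4\tau\le r$ updates, as Lemma 5 requires. Update numbers are only needed modulo four times the largest scale.

**Processing an Update.** The algorithm performs four steps.

1. It logs the update, applies it to $\mathcal S_1$, and patches $P$.
2. It advances all generations of all scales $\tau\ge2$ in parallel.
3. It runs the repair step twice.
4. It takes the snapshots that are due.

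*Proof of Theorem 1.* Suppose that $P$ was optimal after all previous updates. Then the invariant holds after step 2, and $P$ has excess at most 2 by Lemma 3. By Lemma 8, each repair step lowers a positive excess. So $P$ is optimal after step 3.

All four steps take constant time. We count the processors in terms of the distance $k$ before the update.

Scale 1 has at most $k+1$ zones, each of which needs $\hat O(1)$ processors. A generation of scale $\tau\ge2$ whose snapshot has cost $k_0$ has $\lfloor k_0/(8\tau)\rfloor$ zones, each of which needs $\hat O(\tau)$ processors. If it has any zone, then $k_0\ge8\tau$, and so $k\ge k_0-4\tau\ge k_0/2$ throughout its life. Every generation therefore needs $\hat O(k+1)$ processors, and it can be given a fixed range of that many.

Patching, splicing, copying $P$ and updating $\mathcal S_\tau$ fit in the same bound. There are $O(\log n)=\hat O(1)$ scales, so the total is $\hat O(k+1)$. The initialization creates $O(\log n)$ instances of Lemma 4. ∎

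## 7 Applications

### 7.1 Substring Distances and Approximate Pattern Matching

With almost linear work per update, much more information is available. This result does not depend on Lemma 4.

**Theorem 9.** *For any $\epsilon>0$, a common CRCW PRAM with polynomial memory can maintain two initially empty strings $X,Y$ of length at most $n$ over $[1,n]$ under single-character edits. The initialization and each update take constant time on $O(n^{1+\epsilon})$ processors. The following queries take constant time:*

- *the edit distance between given substrings of $X$ and $Y$ of total length $m$, on $O((m+1)n^\epsilon)$ processors;*
- *the values $\min_{y\le y'}\mathrm{ed}(X,Y(y,y'])$ for all $y'$ at once, on $O(n^{1+\epsilon})$ processors.*

The proof is in Appendix D.

### 7.2 Optimality of the Work

The usual reduction from the static problem applies to Theorem 1. Gorbachev and Kociumaka [10, Section 1] explain how to extend it to $k=\Theta(n^\kappa)$ for any $0<\kappa\le1$ and to any polynomial initialization.

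**Proposition 10.** *Assume SETH and let $0<\gamma\le1/2$. No PRAM algorithm maintains $\mathrm{ed}(X,Y)$ using $O(n^{2-\gamma})$ operations for the initialization and $O((k+1)^{1-2\gamma}n^{\gamma})$ operations per update, whatever its parallel time.*

*Proof.* Insert two given strings of length at most $n$ character by character, and simulate the algorithm sequentially. This computes their distance in $O(n^{2-\gamma})$ time, which SETH excludes for both variants [3, 4]. ∎

## 8 Conclusion

The exact unit-cost edit distance and an optimal alignment can be maintained in parallel constant time with $O((k+1)n^\epsilon)$ work. Under SETH, this is optimal up to the factor $n^\epsilon$.

Our algorithm inherits the fixed maximum length and the integer alphabet from [1]. Unlike [1], it uses polynomial rather than near-linear memory. We leave open whether the memory can be reduced and whether weighted edits can be handled. We also do not know an unconditional lower bound that is nearly linear in $k$ for maintaining the distance alone.

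## A Distance Matrices

All dimensions in the appendices are polynomial in $n$, so all $b$-ary trees have constant depth.

### A.1 The Monge Property

An integer matrix $M$ is *Monge* if $M(i,j)+M(i',j')\le M(i,j')+M(i',j)$ for all $i<i'$ and $j<j'$. It is *$c$-smooth* if neighboring entries in a row or column differ by at most $c$. The product $(M\otimes M')(i,l)=\min_j\,(M(i,j)+M'(j,l))$ preserves the Monge property, which is standard (see [9, 17]). It also preserves $c$-smoothness, since each term of the minimum changes by at most $c$ when $i$ or $l$ changes by one.

We extend $d$ to all pairs of vertices by setting $d(p,q)=|\delta(p)-\delta(q)|$ whenever $p\not\le q$. This formula is also correct if $p$ and $q$ share a row or a column. A *segment* is a set of consecutive vertices in one row or column, ordered by increasing $\delta$. For segments $\sigma,\sigma'$, let $d(\sigma,\sigma')$ be the matrix of distances from $\sigma$ to $\sigma'$.

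**Lemma 11.** *The function $d$ satisfies the triangle inequality. Every matrix $d(\sigma,\sigma')$ is Monge and 1-smooth.*

*Proof.* Add the reverse of every horizontal and vertical edge with cost 1, and an edge $(x,y)\to(x-1,y-1)$ with cost 0. Every value $d(v,q)$ is the cost of some walk from $v$ to $q$ in this graph. For the triangle inequality, it thus suffices to show $d(p,w')\le d(p,w)+c$ for every edge $w\to w'$ of cost $c$.

Suppose that $w,w'\ge p$. For the original edges the claim is clear. For the new edges it states two textbook facts about the dynamic programming table: neighboring entries differ by at most one, and entries do not decrease along diagonals.

In all other cases, an endpoint that is $\ge p$ shares a row or column with $p$. Then both values are given by $|\delta(p)-\delta(\cdot)|$, which changes by at most $c$. This proves the triangle inequality, and smoothness follows from it.

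Now let $p$ precede $p'$ on $\sigma$, and let $q$ precede $q'$ on $\sigma'$. Then $x(p)\le x(p')$ and $y(p)\ge y(p')$, and likewise for $q,q'$. If $x(p)>x(q')$ or $y(p')>y(q)$, all four distances are given by the formula, and the matrix $|i-j|$ is Monge.

Otherwise we find a vertex $v$ with $d(p,v)+d(v,q')=d(p,q')$ and $d(p',v)+d(v,q)=d(p',q)$. The Monge inequality then follows from the triangle inequality. If $p\le q'$, the first equation holds on a cheapest path from $p$ to $q'$. If not, it holds on the whole box $[x(p),x(q')]\times[y(q'),y(p)]$. Likewise, the second equation holds on a cheapest path from $p'$ to $q$ or on the whole box $[x(q),x(p')]\times[y(p'),y(q)]$. In each combination, the two sets meet:

- Two paths join the two pairs of opposite sides of $[x(p),x(q')]\times[y(p'),y(q)]$, so they share a vertex.
- Two boxes have overlapping ranges in both coordinates.
- For a path and a box, the path stays within the range of the box in one coordinate, and their ranges overlap in the other. ∎

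### A.2 Indexes and Products

An *index* for a matrix is a data structure from which one processor can read any entry in constant time.

Let $M$ be Monge and $c$-smooth, and let $J=[j_0,j_1]$ be an interval of columns. The *type* of row $i$ on $J$ is
$$\alpha_J(i)=M(i,j_1)-M(i,j_0).$$
It is the sum of the differences $M(i,j+1)-M(i,j)$ over $j_0\le j<j_1$, and each of these is nonincreasing in $i$. This has three consequences:

- the type is nonincreasing in $i$;
- it takes at most $2c(j_1-j_0)+1$ values;
- two rows of the same type differ on $J$ by an additive constant.

Types thus number the essentially different rows by small integers. Sequential algorithms obtain such numbers by counting, whereas a type is the difference of two entries.

**Lemma 12.** *Let $M$ be a 2-smooth Monge matrix with at most $N$ rows and columns, and suppose that any entry can be evaluated with work $\hat O(1)$. Then an index for $M$ can be built with work $\hat O(N)$. It depends only on $M$.*

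*Proof.* Build a $b$-ary tree of column intervals, in which neighboring intervals share an endpoint and leaves have the form $[j,j+1]$. Store the first and last entry of every row.

For each node $J=[j_0,j_1]$ and each possible type, search for a row $i$ of this type. If there is one, store $M(i,j)-M(i,j_0)$ for all endpoints $j$ of the children of $J$. Each depth has $O(N)$ pairs of a node and a type, so the work is $\hat O(N)$.

To read $M(i,j)$, descend towards $j$ and keep the entries of row $i$ at the two ends of the current interval. Their difference is the type, which yields the entries at the ends of the next interval. ∎

**Lemma 13.** *Given indexes for 1-smooth Monge matrices $M,M'$ with dimensions at most $N$, an index for $M\otimes M'$ can be built with work $\hat O(N)$.*

*Proof.* We use the same tree on the middle dimension. For a node $J=[j_0,j_1]$, let
$$C_J(i,l)=\min_{j\in J}\,\bigl(M(i,j)+M'(j,l)\bigr),\qquad F_J(i,l)=C_J(i,l)-M(i,j_0)-M'(j_0,l).$$
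The matrix $F_J$ is Monge and 2-smooth. Its entry $F_J(i,l)$ depends only on the type $\alpha_J(i)$ in $M$ and the analogous type $\beta_J(l)=M'(j_1,l)-M'(j_0,l)$ in $M'$.

Let $\alpha$ run downwards through the integers from the largest to the smallest row type, and let $i_\alpha$ be the first row of type at most $\alpha$. Define $l_\beta$ in the same way, and put $\tilde F_J(\alpha,\beta)=F_J(i_\alpha,l_\beta)$. This matrix has $O(|J|)$ rows and columns. It is Monge, because it selects and repeats rows and columns of $F_J$ in order. It is also 2-smooth: either $i_{\alpha-1}=i_\alpha$, or row $i_{\alpha-1}-1$ has the same type as row $i_\alpha$. The same holds for columns. With an index for $\tilde F_J$, one processor can evaluate any $C_J(i,l)$ in constant time.

We build these indexes bottom-up with Lemma 12. To evaluate $\tilde F_J(\alpha,\beta)$, we search for $i_\alpha$ and $l_\beta$ and take the minimum of $C_{J'}(i_\alpha,l_\beta)$ over the at most $b$ children $J'$. At a leaf, we evaluate the two terms directly. This has work $\hat O(1)$. The sizes $|J|$ at one depth add up to $O(N)$, so each depth has work $\hat O(N)$.

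At the root we can evaluate $M\otimes M'$. A final application of Lemma 12 gives an index that no longer refers to $M$ or $M'$. ∎

### A.3 Tables

The *table* of a rectangle in the alignment graph consists of indexes for $d(\sigma,\sigma')$ for all pairs of its sides. It depends only on the two substrings that span the rectangle. By Lemmas 11 and 12, a table can be built as soon as distances on the perimeter can be evaluated with work $\hat O(1)$. Only pairs $p\le q$ in different rows and columns need attention, since all other pairs are covered by the formula.

**Lemma 14** (Gluing). *Given the tables of two rectangles that meet in a full common side $\mu$ and have sides of length at most $N$, the table of their union can be computed with work $\hat O(N)$.*

*Proof.* If $p\le q$ lie in the same rectangle, their distance is known. Otherwise every path between them meets $\mu$. Then the distance is an entry of one of constantly many products $d(\sigma,\mu)\otimes d(\mu,\sigma')$. ∎

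## B Blocks

### B.1 Operations on Blocks

A *block of level 0* is a character. A *block of level $h\ge1$* is a nonempty list of blocks of level $h-1$, its *children*, subject to two conditions:

- its length, which is the total length of its children, is at most $b^h$;
- any two adjacent children have total length greater than $b^{h-1}$.

A block has fewer than $2b$ children. So it has at most $(2b)^{h-g}$ descendants of level $g$, counted with multiplicity. A block counts as its own descendant. It stores pointers to its children and their starting positions. Blocks receive an identifier when they are created and are never changed, so they can be shared. All levels are $O(1)$.

**Lemma 15.** *The following operations on blocks of level $h$ have work $\hat O(1)$. Each creates $O(1)$ blocks, and all other descendants of its result are descendants of its arguments.*

- *Literal returns a block for a given character.*
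- *Merge returns a block for $AB$, provided that $|A|+|B|\le b^h$.*
- *Cut returns a block for a given nonempty substring of $A$.*
- *Power returns a block of length greater than $b^h/2$ for some power of $A$.*

*Proof.* A literal is a chain of blocks with one child each.

Merge concatenates the two lists of children. If the two children at the seam have total length at most $b^{h-1}$, it merges them recursively. This preserves the condition on their other neighbors.

Cut recursively cuts the first and last child that the substring touches, and wraps each result in a block of level $h$. The children in between form a third block, if there are any. It then merges these blocks.

For Power, let $g$ be minimal with $|A|\le b^g$. Above level $g$, the descendants of $A$ have only one child each, so a descendant $A'$ of level $g$ spells all of $A$. If $g=0$, put $A_g=A'$. Otherwise $A'$ has at least two children, and we obtain $A_g$ by repeating its list of children $\lfloor b^g/|A|\rfloor<b$ times. The seams are identical and involve disjoint pairs of children, so one Merge, if needed, repairs all of them. We have $|A_g|>b^g/2$. For $i=g+1,\dots,h$, let $A_i$ consist of $\lfloor b^i/|A_{i-1}|\rfloor$ copies of $A_{i-1}$. This is a block with $|A_i|>b^i/2$.

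In all cases, the starting positions of the children follow from known ones by arithmetic. ∎

### B.2 Prepared Pairs

Two blocks $A,B$ of the same level $h\ge1$ span a rectangle. The boundaries of their children define *lines*, including the four sides, which divide it into $O(b^2)$ *cells*. The *record* of $(A,B)$ consists of the tables of all $O(b^4)$ rectangles that are unions of cells. It is stored at an address computed from the two identifiers. If several processors compute the same record, they write the same values.

The record yields $d(v,v')$ with work $\hat O(1)$ for any vertices $v,v'$ on lines. Indeed, if $v\le v'$ lie in different rows and columns, then both are on the perimeter of the smallest rectangle of cells that contains them.

The pair $(A,B)$ is *prepared* if a record is stored for every descendant of $A$ paired with every descendant of $B$ of the same positive level.

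**Lemma 16.** *Let $(A,B)$ be prepared. The table of any subrectangle with sides of length at most $N\ge1$ can be computed with work $\hat O(N)$. For any two segments $\sigma,\sigma'$ in the rectangle of $(A,B)$, an index for $d(\sigma,\sigma')$ can be computed with work $\hat O(|A|+|B|)$.*

*Proof.* We first show that a subrectangle $K$ of a prepared pair of level $g$ can be handled with work $w_g=\hat O(b^g)$. This is trivial for $g=0$. For $g\ge1$, the lines cut $K$ into pieces, and at most $8b$ of them touch the perimeter of $K$. We compute their tables recursively and in parallel.

For any two of these pieces $C,C'$, we compute all products
$$d(\sigma,\mu)\otimes d(\mu,\mu')\otimes d(\mu',\sigma'),$$
where $\sigma,\mu$ are sides of $C$, where $\mu',\sigma'$ are sides of $C'$, and where $\mu$ and $\mu'$ lie on lines. The middle factor is obtained from the record by Lemma 12.

Let $p\le q$ lie on the perimeter of $K$, in the pieces $C$ and $C'$. If $C=C'$, their distance is known. Otherwise a cheapest path from $p$ to $q$ visits some such side $\mu$ and, at the same vertex or later, some such side $\mu'$. By the triangle inequality, $d(p,q)$ is then the minimum of $O(1)$ entries of the products. Hence $w_g\le8b\,w_{g-1}+\hat O(b^g)$. Since $g=O(1)$, this gives $w_g=\hat O(b^g)$.

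Now let $h$ be the level of $(A,B)$. We may assume $N\le b^h$. Let $g$ be minimal with $b^g\ge N$. An interval of length at most $b^g$ overlaps at most three children of any block above level $g$, by the condition on adjacent children. So $K$ splits into at most $9^h$ rectangles, each inside a pair of level $g$. We compute their tables and glue them.

For the second claim, take the rectangle from the coordinatewise smallest vertex of $\sigma$ to the largest vertex of $\sigma'$. Every pair $v\le v'$ with $v\in\sigma$ and $v'\in\sigma'$ lies on its perimeter. ∎

**Lemma 17.** *Let $(A,B)$ be a prepared pair of level $h$. Insert, delete or substitute one character in one of the strings, keeping its length in $[1,b^h]$. A prepared pair for the new strings can be computed with work $\hat O(b^h)$, and the old pair stays intact.*

*Proof.* By symmetry, suppose that $A$ changes. A constant number of operations from Lemma 15 produce the new block, which has $O(1)$ new descendants. Each new descendant of level $g$ needs a record with each of the at most $(2b)^{h-g}$ descendants of $B$ of level $g$. So it suffices to compute each table of these records with work $\hat O(b^g)$.

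The rectangle of such a table consists of at most two subrectangles of the old pair and at most one strip of width one for the new character. Lemma 16 handles the former.

A distance across the strip is determined by the coordinates and by whether the new character occurs in a given interval of the other substring. We read this substring, of length at most $b^g$, and mark those nodes of a $b$-ary tree over it that contain the character. An interval is then tested with work $\hat O(1)$, which yields the table of the strip. Finally, we glue the parts. ∎

**Lemma 18.** *Let $h$ be minimal with $b^h\ge2N$. Consider $O(1)$ initially empty registers that are modified in $O(N)$ steps of $O(1)$ block operations each. Suppose that after each step they hold blocks of level $h$ and length at most $N$. Then all pairs of blocks that are in the registers at the same time can be prepared in $O(N)$ total time on $\hat O(N)$ processors.*

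*Proof.* We first execute the steps. Let $\mathcal D_i$ be the set of descendants of the registers after step $i$. It consists of members of $\mathcal D_{i-1}$ and $O(1)$ new blocks. It therefore suffices to compute, for each $i$, the records of the pairs in $\mathcal D_i\times\mathcal D_i$ with a new member. There are $O(N(2b)^{h-g})$ such pairs of level $g$.

We process the levels in increasing order, and all pairs of one level in parallel. The tables of the cells are known from the previous level, or are trivial if $g=1$. A block has at most $\min(2b,N)$ children. So $O(\min(b,N))$ rounds of gluing produce all tables of a record.

This takes $O(\min(b,N))$ time on $\hat O(N^2)$ processors. If each processor simulates $\lceil N/b\rceil$ of them, it takes $O(N)$ time on $\hat O(N)$ processors. ∎

## C Proof of Lemma 5

We extend both strings in both directions by a dummy character, so that the alignment graph covers $\mathbb Z^2$. Put $\ell=8r$ and $\delta_0=\delta(a)$. Let $h$ be minimal with $b^h\ge12\ell$, so that $b^h=\hat O(r)$.

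### C.1 Data Structure

**Gates and Slabs.** We use vertical segments $G_0,\dots,G_m$, called *gates*. When it is created, $G_i$ consists of the vertices of a column $u_i$ with $|\delta-\delta_0|\le\ell$. Here $u_0=x(a)-\ell$ and $\ell\le u_i-u_{i-1}\le2\ell$, and $u_m$ is the first of these columns that is at least $x(a')+\ell$. *Slab* $i$ is the smallest rectangle that contains $G_{i-1}$ and $G_i$. It is stored as a prepared pair of level $h$.

The endpoints of the gates move with the text. An insertion or deletion at index $i$ of a string changes by $\pm1$ each of their coordinates for this string that is at least $i$. A substitution moves nothing. The contents of a slab change only if its range $(j,j']$ in this string contains $i$.

There will be at most $2r$ insertions and deletions, namely $r$ during the initialization and $r$ afterwards. So the following hold at all times.

- The gates lie in increasing columns, which span $[x(a)-r,x(a')+r]$.
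- Every gate and every slab contains all vertices of its columns with $|\delta-\delta_0|\le6r$.
- The sides of a slab have length at most $6\ell$.
- Every index of either string belongs to $O(1)$ slabs.

**The Tree.** Let $M_i=d(G_{i-1},G_i)$. The slabs are the leaves of a $b$-ary tree that is filled from left to right. Each node stores the relative positions of the gates that bound its children. For any two of these gates $G_i,G_{i'}$ with $i<i'$, it stores an index for $M_{i+1}\otimes\dots\otimes M_{i'}$. Nodes are never changed and may be shared. The absolute position of $G_0$ is stored separately.

By the triangle inequality, an entry of such a product is at least the true distance. It equals the true distance if some cheapest path stays within $|\delta-\delta_0|\le6r$, because that path meets every gate in between.

### C.2 Updates

We descend the tree to find the $O(1)$ affected slabs. We replace them using Lemma 17 and recompute their matrices $M_i$ using Lemma 16. Then we create new copies of their $O(1)$ ancestors, bottom-up.

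Each product in a new node is a product of $O(1)$ matrices, each of which is stored in the old node or belongs to a replaced child. So Lemma 13 computes all of them with work $\hat O(r)$. Gate positions are adjusted by the rule above. Inside an unaffected node all gates move equally, so its relative positions stay valid. Substitutions are handled in the same way.

### C.3 Queries

By (1), every cheapest path from $p$ to $q$ stays within $|\delta-\delta_0|\le4r$.

**Distances from the Endpoints.** Let $\sigma$ be a segment in a slab. With work $\hat O(r)$, we can compute upper bounds on $d(p,w)$ for all $w\in\sigma$ with $w\ge p$, which are exact whenever $w$ lies on a cheapest path from $p$ to $q$.

If $p$ lies in the same slab, this is Lemma 16. Otherwise we multiply the distances from $p$ to the next gate, $O(1)$ products stored in the tree, and the distances from the first gate of the slab of $\sigma$ to $\sigma$. Distances to $q$ are symmetric. Taking $\sigma=\{q\}$ gives $d(p,q)$.

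**Recovering the Path.** A *region* is an inner node of the tree or a pair of blocks inside a slab. The *lines* of a node are the gates that bound its children. The subregions of a node are its children, and those of a pair are its cells.

A *task* consists of a region and two vertices $v\le v'$ in it that lie on a common cheapest path from $p$ to $q$. Each of the two lies on a line of the region or is one of $p,q$. The task knows $d(p,v)$ and $c=d(v,v')\ge1$, and it has to produce the edits with ranks $d(p,v)+1,\dots,d(p,v)+c$. If $d(p,q)>0$, we start with one task for the root and the vertices $p,q$.

If $v$ and $v'$ share a row or column, or if the region has level 0, the task writes its edits directly. Otherwise it considers every line whose column or row lies strictly between those of $v$ and $v'$. On each such line, it selects the vertex $w$ with the largest $\delta$ that satisfies
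$$v\le w\le v'\quad\text{and}\quad d(v,w)+d(w,v')=c.$$
Only the at most $2c+1$ vertices with $|\delta(w)-\delta(v)|\le c$ need to be tested. The required values are stored in the region, or are computed as above if $v=p$ or $v'=q$. They are upper bounds that are exact on cheapest paths, so the test is correct.

We claim that all selected vertices lie on one cheapest path. Let $U$ be the upper envelope of all cheapest paths from $v$ to $v'$. It is a cheapest path by Lemma 2. Suppose that a selected vertex $(x,y)$ is not on $U$. Then $U$ passes through $(x+\lambda,y-\lambda)$ for some $\lambda>0$. So $U$ meets column $x$ in a smaller row, and it meets row $y$ in a larger column. In either case the line has a valid vertex with larger $\delta$, which is a contradiction.

The selected vertices, together with $v$ and $v'$, thus form a chain on $U$. No line passes strictly between two consecutive members, since the vertex selected on it would lie between them. Two consecutive members therefore lie in a common subregion, and on its boundary unless they are $p$ or $q$. If their distance is positive, they define a new task.

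The recursion has constant depth. We assign $\hat O(1)$ processors to each of the at most $r$ ranks, so a task of cost $c$ owns $\hat O(c)$ processors. These suffice for its $O(bc)$ tests. Each rank then finds its next task among the $O(b)$ members of the chain. At each depth, at most two tasks have $p$ or $q$ as an endpoint, and they receive $\hat O(r)$ further processors. The total work is $\hat O(r)$.

### C.4 Initialization

We first build the structure for $X_0$ and a shifted copy $V$ of it, given by $V[y]=X_0[y+\delta_0]$. Slab $i$ then compares $X_0(u_{i-1},u_i]$ with the *window* $W_i=X_0(u_{i-1}-\ell,u_i+\ell]$. Afterwards we turn $V$ into $Y_0$.

**Choosing the Gates.** We treat each of the $O(\ell)$ relevant positions outside $(x(a),x(a')]$ as a factor of its own. This gives $O(r)$ factors in total.

Slab $i$ is *periodic* if $(u_{i-1}-\ell,u_{i-1}+3\ell]$ lies inside one factor. If that factor has offset $\pi$, we put $u_i=u_{i-1}+\pi\lceil\ell/\pi\rceil$. For all other slabs, we put $u_i=u_{i-1}+\ell$. Consecutive periodic slabs lie in the same factor and are shifted by a multiple of its offset, so their contents are equal.

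A *group* is a maximal sequence of periodic slabs or a single other slab. Each factor boundary makes at most four slabs non-periodic. So there are $O(r)$ groups, and one scan through the factors lists them in $O(r)$ time.

**Building the Slabs.** We slide a window over $X_0$ and keep it as a block in a register. To move to the next window, we append the required pieces of factors and cut off a prefix.

A single position is appended by Literal and Merge. To append a piece with offset $\pi$, we cut out the last $\pi$ characters, apply Power, cut the result to the required length, and merge. These characters are available, because the first window starts with $2\ell\ge\pi$ single positions. A second register receives the middle part $X_0(u_{i-1},u_i]$ by one Cut.

All windows of a group are equal, so we visit only the first and then continue from the last. The total number of steps is $O(r)$, and the registers never exceed length $6\ell$. Lemma 18 with $N=6\ell$ therefore prepares one slab per group in $O(r)$ time. We then compute the matrix $M_i$ of each group, one group after the other.

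**Building the Tree.** At each depth, all complete subtrees that lie within one group share a single node. Every other node contains a group boundary or the last slab. So there are $O(r)$ distinct nodes, which can be addressed by their depth, their kind and the first group that they meet. Their children and gate positions follow by searching in the list of groups.

Let $M$ be the matrix of a group, with rows and columns indexed by $\delta-\delta_0\in[-\ell,\ell]$. We claim that
$$M^{s+1}=M^s\quad\text{for all }s>2\ell.$$
We have $M(0,0)=0$ and $M(i,j)\ge|i-j|$. Every power is 1-smooth and has entry 0 at $(0,0)$, so all its entries are at most $2\ell$. A cheapest sequence of more than $2\ell$ steps thus contains a step of cost zero, and such a step leads from an index to itself. Repeating it shows $M^{s+1}\le M^s$, and removing it shows $M^s\le M^{s+1}$. Consequently, any power of $M$ needs only $O(\log\ell)$ multiplications, however long the group is.

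We now fill in the nodes bottom-up. Each stored product has $O(\min(b,r))$ factors, each of which is either the product of an entire child or a power of the matrix of a group. We compute the powers in parallel and then multiply the factors one after the other. Since $\log\ell=O(\min(b,r))$, all nodes are finished in $O(\min(b,r))$ time on $\hat O(r^2)$ processors. As in Lemma 18, this can be slowed down to $O(r)$ time on $\hat O(r)$ processors.

**Installing the Second String.** The core describes at most $r$ edits that turn $V(y(a),x(a')-\delta_0]=X_0(x(a),x(a')]$ into $Y_0(y(a),y(a')]$. We apply them to the second string from left to right, as in Section C.2. The slabs cover $O(\ell)$ further positions of the second string, and we substitute each of them by the corresponding character of $Y_0$. These are $O(r)$ updates, of which at most $r$ are insertions or deletions. Afterwards all slabs agree with $X_0$ and $Y_0$.

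An instance creates $O(r)$ blocks and nodes in its lifetime. Addressing records by pairs of identifiers therefore needs only polynomial memory. This completes the proof of Lemma 5. ∎

## D Proof of Theorem 9

We prepend a dummy character to both strings and store them as one prepared pair of the least level $h$ with $b^h>n$. The records of the initial pair are trivial. Lemma 17 processes each update with work $\hat O(n)$.

The distance between two substrings is the distance between opposite corners of their rectangle. Lemma 16 computes it with work $\hat O(m+1)$.

For the second query, Lemma 16 gives an index for the distances from column $0$ to column $|X|$ of the alignment graph of $X$ and $Y$. We multiply the all-zero row vector with this matrix, using Lemma 13. The entry for $y'$ is $\min_y d((0,y),(|X|,y'))$. A term with $y>y'$ equals $|X|+y-y'$ and so exceeds the term for $y=y'$. The remaining terms are the values $\mathrm{ed}(X,Y(y,y'])$. ∎
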